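# Minimax Online Linear Regression with Positive Weights and Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction under the square loss with nonnegative instances, nonnegative weights and outcomes in $[0,1]$. The Burg entropy bound of Jain, Kulis and Dhillon multiplies the offline loss $L$ by at least two, and depends on the learning rate, the instances and the comparator. In dimension $N$ we obtain total loss $L+O(N\ln(2N+L))$, with no dependence on any of these quantities or on the number of trials $T$. The order of this regret is optimal. We also find the leading terms of the minimax regret in $T$; for fixed $N$ it is asymptotic to $\frac{3N-2}{4}\ln T$. For positive semidefinite instances of any rank and scale, we show that the additional cost of a comparator with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ is $\frac14\sum_{i<j}\ln(\lambda_i/\lambda_j)$ to first order. This constant is sharp even for the rank-one instances of metric learning.

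## 1 Introduction

At trial $t$, a learner sees $\boldsymbol x_t\in\mathbb R_+^N$, predicts $\hat y_t$, and then sees $y_t\in[0,1]$. A prediction $p$ has loss $l_t(p)=(p-y_t)^2$. We compare the total loss $L_A=\sum_{t\le T}l_t(\hat y_t)$ with
$$L_{\boldsymbol u}=\sum_{t\le T}l_t(\boldsymbol u\cdot\boldsymbol x_t),\qquad \boldsymbol u\in\mathbb R_+^N .$$
The difference is the regret. Superscripts index coordinates, and $O(\cdot)$ hides absolute constants.

For this problem, Jain, Kulis and Dhillon [7, Theorem 1] state the bound
$$L_A\le\frac{1}{2\eta_TmR^2}L_{\boldsymbol u}+\frac1{\eta_T}D_{Burg}(\boldsymbol u,\boldsymbol w_0).$$
Here $R$ bounds the instances, $m$ bounds the sum of the weights, and $\eta_T\le1/(4mR^2)$ is a data-dependent learning rate. They give a LogDet analogue for rank-one matrix instances. They leave open the removal of the learning rate and the extension to general matrices. Later LogDet bounds [8, 10] still depend on the sizes of the instances and the comparator.

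The same dependence appears in the logarithmic regret bounds of Vovk [16] and of Azoury and Warmuth [1]. Gaillard et al. [5] remove it when all instances are known in advance, and ask whether this is possible online. Chen et al. [3] settle that question for signed data: uniform regret $O(\ln T)$ is possible in dimension one, and sublinear uniform regret is impossible in higher dimensions. The scale-invariant methods of [9, 12], applied to nonnegative data, give uniform regret $\sqrt{NT}$ up to logarithmic factors.

Our starting point is that nonnegative terms cannot cancel, so that
$$u^ix_t^i\le\boldsymbol u\cdot\boldsymbol x_t\le1+\sqrt{L_{\boldsymbol u}}.\tag{1}$$
Diakonikolas et al. [4] exploit a similar fact in offline optimization. We prove three results.

- One parameter-free algorithm has regret $O(N\ln(2N+L_{\boldsymbol u}))$ against every $\boldsymbol u\ge0$. This order is optimal (Theorems 1 and 3).
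- For $T\ge40N\ln^2T$, the minimax regret is
$$\frac{N-1}{2}\ln T+\frac N4\ln\frac TN\pm O(N\ln\ln T)$$
(Theorems 2 and 3). For $N\ge2$ this exceeds the classical $\frac N4\ln T$ lower bound [5, 16].
- In the matrix case, we give bounds for instances of arbitrary rank, with optimal leading constants for both the spectrum of the comparator and $T$ (Theorems 4 and 5).

These results answer both questions of [7] at the level of attainable regret. Unlike the algorithm of [7], ours use a known range for the outcomes and make nonlinear predictions, and we do not claim that they run in polynomial time. Some bound on the outcomes is necessary for uniform regret, as the first trial shows. For outcomes in $[0,Y]$, rescale by $Y$.

We use Vovk's Aggregating Algorithm (AA) [16] in the following form. Take experts $\theta$ with a prior $\pi$, and clip their predictions to $[0,1]$, which cannot increase their losses $L_\theta$. Then AA predicts in $[0,1]$, and for every $T$ and every probability measure $\rho$,
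$$L_{AA}\le-\tfrac12\ln\int e^{-2L_\theta}\,d\pi(\theta)\le\mathbb E_\rho L_\theta+\tfrac12\mathrm{KL}(\rho\|\pi).\tag{2}$$
In particular, our algorithms can be combined with any earlier one, keeping both guarantees at a cost of $\frac12\ln2$.

## 2 The Vector Case

Let $M_t^i=\max_{s\le t}x_s^i$ and $z_t^i=x_t^i/M_t^i$. A quotient with denominator zero is read as zero.

A weight $u^i$ has little effect while $u^iM_t^i$ is small. Once this product is appreciable, (1) limits the further growth of $M_t^i$. An expert can therefore guess when each weight becomes relevant, together with its value, and absorb the remaining error by a small gradient correction. Guessing update times follows Ben-David et al. [2]. Our experts measure time by their own loss, which removes $T$ from the bound.

**Algorithm 1.** Run AA on experts indexed by an integer $k\ge1$ and vectors $\boldsymbol j\in\{1,\dots,k\}^N$ and $\boldsymbol a\in\{0,\dots,k^4\}^N$. The prior picks $k$ with probability $1/(k(k+1))$, and then $\boldsymbol j,\boldsymbol a$ uniformly. Each expert acts as follows.

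1. **Initialize:** $\boldsymbol w=\boldsymbol c_1=\boldsymbol 0$.
2. **Prediction:** $p_t=\min(1,\ \boldsymbol w\cdot\boldsymbol x_t+\boldsymbol c_t\cdot\boldsymbol z_t)$.
3. **Update:** $\boldsymbol c_{t+1}$ is the Euclidean projection of $\boldsymbol c_t-\frac1k(p_t-y_t)\boldsymbol z_t$ onto $[0,1/k]^N$. *Period* $j$ ends with the first trial at which the expert's cumulative loss reaches $j$. If trial $t$ ends period $j^i$, set $w^i=a^i/(k^3M_t^i)$.

Within a period, $\boldsymbol w$ is constant and the expert loses less than $2$.

### 2.1 Regret Bounds

We first analyze one period, which may be unfinished.

**Lemma 1.** *If $0\le(u^i-w^i)M_t^i\le1/k$ for all $i$ throughout a period, then the expert's regret against $\boldsymbol u$ in that period is at most $5N/k$.*

*Proof.* We use Zinkevich's argument for a moving comparator [17]. Put $r_t^i=(u^i-w^i)M_t^i$, so that $\boldsymbol u\cdot\boldsymbol x_t=\boldsymbol w\cdot\boldsymbol x_t+\boldsymbol r_t\cdot\boldsymbol z_t$. Clipping occurs only when $p_t=1\ge y_t$. Convexity, nonexpansiveness of the projection and $\|\boldsymbol z_t\|^2\le N$ therefore give
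$$\begin{aligned}l_t(p_t)-l_t(\boldsymbol u\cdot\boldsymbol x_t)&\le2(p_t-y_t)\,\boldsymbol z_t\cdot(\boldsymbol c_t-\boldsymbol r_t)\\&\le k\big(\|\boldsymbol c_t-\boldsymbol r_t\|^2-\|\boldsymbol c_{t+1}-\boldsymbol r_t\|^2\big)+\tfrac Nk\,l_t(p_t).\end{aligned}$$
Each $r_t^i$ is nondecreasing and lies in $[0,1/k]$. Over the period, the differences of squared norms thus sum to at most
$$\frac N{k^2}+\frac2k\sum_t\|\boldsymbol r_t-\boldsymbol r_{t-1}\|_1\le\frac{3N}{k^2}.$$
The last terms sum to at most $2N/k$. □

**Theorem 1.** *For every sequence, every $T$ and every $\boldsymbol u\ge0$, Algorithm 1 satisfies*
$$L_A\le L_{\boldsymbol u}+4N\ln(L_{\boldsymbol u}+9N)+7N .$$

*Proof.* Take $k=\lfloor L_{\boldsymbol u}\rfloor+7N+1$. By (1), $u^iM_T^i\le k$.

We choose $\boldsymbol j,\boldsymbol a$ while running the expert. Suppose trial $t\le T$ ends period $j\le k$. Every unassigned coordinate with $u^iM_t^i>1/k$ is then assigned $j^i=j$ and $a^i=\lfloor k^3u^iM_t^i\rfloor\le k^4$. Coordinates that are never assigned receive $j^i=1$ and $a^i=0$. This is consistent, since an assignment does not affect earlier predictions.

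After its assignment, coordinate $i$ satisfies
$$0\le u^i-w^i<\frac1{k^3M_t^i}<\frac{u^i}{k^2},$$
and hence $(u^i-w^i)M_T^i\le1/k$. So coordinate $i$ can violate the hypothesis of Lemma 1 in only one of the first $k$ periods, namely the one in which $u^iM_t^i$ first exceeds $1/k$. These exceptional periods cost at most $2N$ in total. The others among the first $k$ contribute regret at most $5N$.

Since $L_{\boldsymbol u}+7N<k$, period $k$ is not completed by trial $T$. The expert's total loss is therefore at most $L_{\boldsymbol u}+7N$. Its prior mass is at least $(k+1)^{-(5N+2)}$, and (2) finishes the proof. □

In the form used in [7], this gives $L_A\le(1+\epsilon)L_{\boldsymbol u}+O(N\ln(2N/\epsilon))$ for all $\epsilon\in(0,1]$ simultaneously.

### 2.2 The Leading Constant

By (2), guessing when a weight becomes relevant costs about $\frac12\ln T$. We show that the first of these $N$ guesses is almost free, because until then the comparator predicts nearly zero.

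**Lemma 2.** *Any stream of predictions $p_t\in[0,1]$ can be converted online into predictions $\hat y_t\in[0,1]$ such that, for all $T$ and $1\le\sigma\le T+1$,*
$$\sum_{t\le T}l_t(\hat y_t)\le\sum_{t<\sigma}y_t^2+\sum_{t=\sigma}^Tl_t(p_t)+2\log_2\ln(T+1)+6 .$$

*Proof.* Let $g_t=y_t^2-l_t(p_t)=2p_ty_t-p_t^2\in[-1,1]$. Define Page's statistic [14] by $C_0=0$ and $C_t=\max(0,C_{t-1}+g_t)$. Then $C_T\ge\sum_{t=\sigma}^Tg_t$. Put
$$A_t=2\ln(t+1),\qquad\phi_t(c)=\exp(-A_t2^{-c/2}),\qquad\Phi_t(c)=\int_0^c\phi_t .$$
The function $\phi_t$ is increasing, and $\phi_t(c+1)^2=\phi_t(c-1)$.

With $c=C_{t-1}$, predict $\hat y_t=\phi_t(c+1)p_t$. Since $p_ty_t\ge0$,
$$\begin{aligned}\Phi_t(c+g_t)-\Phi_t(c)&=\int_{c-p_t^2}^{c+g_t}\phi_t-\int_{c-p_t^2}^{c}\phi_t\\&\le2p_ty_t\,\phi_t(c+1)-p_t^2\,\phi_t(c-1)=y_t^2-l_t(\hat y_t).\end{aligned}$$
Replacing $c+g_t$ by $C_t$ adds at most $\phi_t(0)=(t+1)^{-2}$. Also $\Phi_t(c)\le\Phi_{t-1}(c)$ for $c\ge0$. Summing gives
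$$\Phi_T(C_T)\le1+\sum_{t\le T}\big(y_t^2-l_t(\hat y_t)\big).$$
Finally,
$$C_T-\Phi_T(C_T)\le\int_0^\infty\min(1,A_T2^{-c/2})\,dc=2\log_2A_T+\frac2{\ln2}.$$
Combining these bounds proves the lemma. □

**Lemma 3.** *Let $\mathcal B$ be a forecaster with predictions in $[0,1]$, and let $s_t\ge0$ be revealed with the $t$-th instance. There is a forecaster $\mathrm{Restart}(\mathcal B,s)$ with the following properties for all $T\ge16$.*

*(a) Its loss is at most $\sum_{t\le T}y_t^2+O(\ln\ln T)$.*

*(b) Suppose $\tau\le T$, $s_\tau>0$ and $\max_{t\le T}s_t\le e^hs_\tau$ for an integer $h\ge1$. Then for some $\sigma\le\tau$ with $|\ln(s_\sigma/s_\tau)|\le2h$, its loss is at most*
$$\sum_{t<\sigma}y_t^2+L_{\mathcal B}[\sigma,T]+O(\ln h+\ln\ln T),$$
*where $L_{\mathcal B}[\sigma,T]$ is the loss of a fresh copy of $\mathcal B$ started at trial $\sigma$.*

*Proof.* Let $M_t=\max_{r\le t}s_r$. For each $h\ge1$ and $o\in\{0,1\}$, form a stream that predicts zero until the first positive $s_t$ and starts $\mathcal B$ there. The stream restarts $\mathcal B$ whenever $\lfloor(\ln M_t+oh)/(2h)\rfloor$ increases. Convert every stream by Lemma 2, and aggregate with weights $1/(2h(h+1))$. Taking $\sigma=T+1$ in Lemma 2 gives (a).

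In (b), the interval $(\ln M_\tau,\ln M_T]$ contains at most one multiple of $h$. For one value of $o$, there is thus no restart in $(\tau,T]$. Let $\sigma\le\tau$ be the last start of that stream. Then $s_\sigma=M_\sigma\ge e^{-2h}M_T$, so both $s_\sigma$ and $s_\tau$ lie in $[e^{-2h}M_T,M_T]$. Apply Lemma 2 and (2). □

The Hessian of the Burg entropy $-\sum_i\ln v^i$ has volume element $\prod_idv^i/v^i$. We make it integrable with a logarithmic correction, and treat starting times similarly:
$$f(v)=\frac1{2v(1+|\ln v|)^2}\quad(v>0),\qquad\nu(t)\propto\frac1{t\ln^2(t+1)}\quad(t=1,2,\dots).$$
Heavy-tailed priors and mean-preserving choices of $\rho$ are also used by Gerchinovitz [6].

**Algorithm 2.**

1. **Base forecaster:** $\mathcal B$ is AA on experts $(\boldsymbol\tau,\boldsymbol v)$, with independent $\tau^i\sim\nu$ and $v^i\sim f$. Such an expert predicts $\sum_{i:\tau^i\le t}v^ix_t^i/x^i_{\tau^i}$.
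2. **Prediction:** Run AA with a uniform prior on the $N$ forecasters $\mathrm{Restart}(\mathcal B,x^i)$.

**Theorem 2.** *For every sequence and every $T\ge\max(N,16)$, Algorithm 2 satisfies*
$$L_A\le\min_{\boldsymbol u\ge0}L_{\boldsymbol u}+\frac{N-1}2\ln T+\frac N4\ln\frac TN+O(N\ln\ln T).$$

*Proof.* The optimal predictions are the projection of $(y_t)$ onto a finitely generated cone. A minimizer $\boldsymbol u$ therefore exists, and
$$\sum_{t,i}(u^ix_t^i)^2\le\sum_t(\boldsymbol u\cdot\boldsymbol x_t)^2\le T.\tag{3}$$
Let $\tau^i$ be the first trial with $u^ix_t^i\ge1/T$, or $T+1$ if there is none. The truncated predictions $r_t=\sum_{i:\tau^i\le t}u^ix_t^i$ satisfy $0\le\boldsymbol u\cdot\boldsymbol x_t-r_t\le N/T$, so
$$\sum_tl_t(r_t)\le L_{\boldsymbol u}+2N.\tag{4}$$
If every $\tau^i$ equals $T+1$, Lemma 3(a) suffices.

Otherwise, let $i_0$ minimize $\tau^i$. By (3), Lemma 3(b) applies to $s_t=x_t^{i_0}$ with $\tau=\tau^{i_0}$ and $h=\lceil\frac32\ln T\rceil$. Replace $\tau^{i_0}$ by the resulting $\sigma$. Then (4) still holds, and $r_t=0$ for $t<\sigma$. For $\tau^i\le T$, the number $\bar v^i=u^ix^i_{\tau^i}$ satisfies $|\ln\bar v^i|=O(\ln T)$.

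Consider the copy of $\mathcal B$ started at $\sigma$, and put $\delta=\frac12\sqrt{N/T}$. Let $\rho$ fix the starting times at $\tau^i-\sigma+1$. Let it draw the $v^i$ independently, uniformly on $[(1-\delta)\bar v^i,(1+\delta)\bar v^i]$ if $\tau^i\le T$ and from $f$ otherwise. Under $\rho$, the unclipped prediction has mean $r_t$. By (3), its variances sum to at most $\delta^2T\le N$.

The starting time of $i_0$ is $1$ and contributes $O(1)$ to $\mathrm{KL}(\rho\|\pi)$. Each other starting time contributes at most $\ln T+O(\ln\ln T)$. Each weight contributes at most $\ln(1/\delta)+O(\ln\ln T)$. Hence
$$\mathrm{KL}(\rho\|\pi)\le(N-1)\ln T+\frac N2\ln\frac TN+O(N\ln\ln T).$$
Combine (2), (4) and Lemma 3(b). The outer aggregation adds $\frac12\ln N$. □

### 2.3 Lower Bounds

We may assume that the learner is deterministic, since replacing a random prediction by its mean cannot increase the expected loss. The next two lemmas apply after any fixed history and for any fixed list of future instances. The first is a variant of the redundancy–capacity argument [11] for hypotheses of unequal lengths.

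**Lemma 4.** *Let $0<\delta<\frac12$. Let $\mu^1,\dots,\mu^K$ be sequences of lengths $m_1,\dots,m_K$ with entries in $[\frac12-\delta,\frac12+\delta]$. Suppose that*
$$\sum_{t\le\min(m_j,m_k)}(\mu_t^j-\mu_t^k)^2\ge4\ln K\qquad(j\ne k).$$
*Then for some $j$, independent outcomes $y_t\sim\mathrm{Bernoulli}(\mu_t^j)$ give*
$$\mathbb E\sum_{t\le m_j}\big(l_t(\hat y_t)-l_t(\mu_t^j)\big)\ge\big(\tfrac12-2\delta^2\big)\ln K-1 .$$

*Proof.* The left side equals $\mathbb E\sum_t(\hat y_t-\mu^j_t)^2$, so we may clip $\hat y_t$ to $[\frac12-\delta,\frac12+\delta]$. On this interval, the Bernoulli relative entropy satisfies
$$\mathrm{kl}(a\|b)=\int_b^a\frac{a-s}{s(1-s)}\,ds\le\frac{(a-b)^2}{\frac12-2\delta^2}.$$
Let $P_j$ be the law of the outcomes under hypothesis $j$. Let $Q$ be the law on binary sequences whose conditional means are the $\hat y_t$. By the chain rule, it suffices to find $j$ with $\mathrm{KL}(P_j\|Q)\ge\ln K-2$ on the first $m_j$ trials.

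Let $\mathcal E_j$ be the event that $\mu^j$ has strictly smaller loss than every other $\mu^k$ on their common trials. These events are disjoint, and $\mathcal E_j$ depends only on the first $m_j$ outcomes. By Hoeffding's inequality, a comparison at squared distance $D$ fails with $P_j$-probability at most $e^{-D/2}\le K^{-2}$. Thus $P_j(\mathcal E_j)\ge1-1/K$.

Choose $j$ with $Q(\mathcal E_j)\le1/K$. Data processing gives $\mathrm{KL}(P_j\|Q)\ge(1-1/K)\ln K-\ln2\ge\ln K-2$. □

**Lemma 5.** *Let $m\ge3$ and $0<\delta<\frac12$. There are $m$ outcomes and $\mu\in[\frac12,\frac12+\delta]$ such that the regret against every constant $\mu'$ with $|\mu'-\mu|\le m^{-1/2}$ is at least*
$$G(m,\delta)=\big(\tfrac12-2\delta^2\big)\ln\frac{\delta\sqrt m}{2\sqrt{\ln m}}-3 .$$

*Proof.* Apply Lemma 4 to constant sequences on a grid of spacing $s=2\sqrt{(\ln m)/m}$ in $[\frac12,\frac12+\delta]$. The grid has $K$ points, with $\delta/s\le K\le m$. Replacing $\mu$ by any admissible $\mu'$ adds at most $1+2m^{-1/2}|\sum_t(y_t-\mu)|$ to the loss. This quantity has expectation at most $2$. Some realization of the outcomes therefore gives the claim. □

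As in the signed lower bounds [3, 9], our adversary exploits rapidly changing scales.

**Theorem 3.** *There is an absolute $c>0$ such that the following hold for every learner.*

*(a) For every $L>0$, there are a sequence and $\boldsymbol u\ge0$ with $L_{\boldsymbol u}\le L$ and $L_A-L_{\boldsymbol u}\ge cN\ln(2N+L)$.*

*(b) If $T\ge\max(2,40N\ln^2T)$, there are a sequence of length $T$ and $\boldsymbol u\ge0$ with*
$$L_A-L_{\boldsymbol u}\ge\frac{N-1}2\ln T+\frac N4\ln\frac TN-O(N\ln\ln T).$$

*Proof.* (a) Fix a large $\Gamma$. For $s=N,\dots,1$, take $2^{\lfloor\log_2s\rfloor}$ of the $s$ unassigned coordinates as candidates. Present $\Gamma^{N-s}$ times the indicator of half the candidates, and choose the outcome in $\{0,1\}$ farther from the prediction. Keep that half if the outcome is $1$, and the other half otherwise. Repeat until one candidate $i$ remains, and assign $u^i=\Gamma^{s-N}$.

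The learner loses at least $\frac14\sum_s\lfloor\log_2s\rfloor$. Each prediction of $\boldsymbol u$ is within $N/\Gamma$ of the outcome, so $L_{\boldsymbol u}\to0$ as $\Gamma\to\infty$. This gives regret $\Omega(N\ln 2N)$ for $N\ge2$. For $N=1$, a single trial gives regret $\frac14$ with $L_{\boldsymbol u}=0$.

If $L/N$ exceeds a large constant, we can instead apply Lemma 5 to each unit vector $\boldsymbol e_i$ in turn, with $m=\lfloor L/N\rfloor$ and $\delta=\frac14$, setting $u^i=\mu$. Then $L_{\boldsymbol u}\le L$, and the regret is $\Omega(N\ln(L/N))$. The better construction proves (a).

(b) The hypothesis forces $\ln T>7$. Put
$$\delta=(\ln T)^{-1/2},\qquad b=\lceil16\ln^2T\rceil,\qquad m=\lfloor T/(2N)\rfloor\ge b,\qquad r=\lfloor m/b\rfloor .$$
Choose $\xi^1,\dots,\xi^N\in\{0,1\}^b$ at Hamming distance at least $b/4$ from each other and from zero. A greedy choice works, because a ball of radius $b/4$ contains at most an $e^{-b/8}$ fraction of the cube.

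An *estimation stage* for coordinate $i$ at scale $a$ applies Lemma 5, with parameters $(m,1/b)$, to the instance $a\boldsymbol e_i$. It then assigns $u^i=\mu/a$. Its regret is at least $\frac14\ln(T/N)-O(\ln\ln T)$. Begin with such a stage for coordinate $1$ at scale $1$.

While the set $S$ of unassigned coordinates is nonempty, run a *search stage*. It has at most $r$ epochs of $b$ trials. Epochs are numbered consecutively across all search stages. At position $p$ of epoch $g$, the instance has
$$x^1=\frac1{2u^1},\qquad x^i=2\delta T^g\xi^i_p\quad(i\in S),$$
and zeros elsewhere. Hypothesis $(g,i)$ has mean $\frac12$ before epoch $g$, has means $\frac12+\delta\xi_p^i$ during epoch $g$, and then ends.

There are $r|S|\le T$ hypotheses, at squared distances at least $\delta^2b/4\ge4\ln T$. Lemma 4 supplies a hypothesis $(g,i)$ and outcomes with regret at least $\frac12\ln(r|S|)-3$ against its means. End the stage after epoch $g$, and run an estimation stage for $i$ at scale $T^g$.

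The final $\boldsymbol u$ nearly reproduces the means used in the search stages. In its selected epoch, coordinate $i$ contributes $2\mu\delta\xi_p^i$, which is within $1/b$ of $\delta\xi_p^i$. In each earlier trial it contributes at most $1/T$, and in later search stages it contributes zero. The absolute errors thus sum to at most $2N$. All these predictions lie in $[0,2]$, so the loss changes by at most $8N$.

There are $2N-1$ stages, each of length at most $m$. Pad the sequence with zero instances and outcomes. The total regret is at least
$$\frac N4\ln\frac TN+\frac12\ln\big(r^{N-1}(N-1)!\big)-O(N\ln\ln T).$$
Now use $(N-1)!\ge(N/e)^{N-1}$ and $\ln r\ge\ln(T/N)-O(\ln\ln T)$. □

## 3 The Matrix Case

The instances are now positive semidefinite $n\times n$ matrices $X_t$. A comparator $U\succ0$ has loss $L_U=\sum_tl_t(\mathrm{tr}(UX_t))$. Write $d=n(n+1)/2$. If $U$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, define
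$$\Delta(U)=\sum_{i<j}\ln\frac{\lambda_i}{\lambda_j}=\sum_i(n+1-2i)\ln\lambda_i .$$
This quantity takes the place of the LogDet term of [7]. It does not change when $U$ is rescaled.

### 3.1 Input of Arbitrary Rank

Let $\Pi$ be the law of $Q\,\mathrm{diag}(\boldsymbol v)Q^\top$, where $Q$ is Haar orthogonal and the $v^i\sim f$ are independent. By the eigenvalue integration formula [13, Theorem 3.2.17], its density with respect to $\prod_{i\le j}dW_{ij}$ is
$$\frac{n!\prod_if(\lambda_i(W))}{\omega_n\prod_{i<j}(\lambda_i(W)-\lambda_j(W))},\qquad\omega_n=\prod_{k=1}^n\frac{\pi^{k/2}}{\Gamma(k/2)}.\tag{5}$$
Stirling's formula gives $\ln\omega_n=-\frac d2\ln n+O(n^2)$.

**Algorithm 3.**

1. **First forecaster:** Run AA with prior $\Pi$. Expert $W$ runs Algorithm 1 on the $n^2$ nonnegative features $\boldsymbol g^\top W^{1/2}X_tW^{1/2}\boldsymbol g$, where $\boldsymbol g$ ranges over the vectors $\boldsymbol e_i$ and $\boldsymbol e_i\pm\boldsymbol e_j$ with $i<j$.
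2. **Second forecaster:** Run $\mathrm{Restart}(\mathcal B,\mathrm{tr}X)$. Here $\mathcal B$ is AA with prior $\Pi$, and in a copy started at $\sigma$, expert $W$ predicts $\mathrm{tr}(WX_t)/\mathrm{tr}X_\sigma$.
3. **Prediction:** Aggregate the two forecasters with equal weights.

The next lemma measures the prior mass near a given matrix.

**Lemma 6.** *There is an absolute $c_0\in(0,\frac12]$ with the following property. Let $V\succ0$ satisfy $|\ln\lambda_i(V)|\le H$ for all $i$, and let $0<\delta\le c_0/\sqrt n$. Draw a symmetric $E$ with independent uniform $[-\delta,\delta]$ entries on and above the diagonal, and condition on the operator norm bound $\|E\|\le\frac12$. Then the law $\rho$ of $W=V^{1/2}(I+E)V^{1/2}$ satisfies*
$$\mathrm{KL}(\rho\|\Pi)\le\tfrac12\Delta(V)+d\ln\frac1{\delta\sqrt n}+O\big(n^2+n\ln(2+H)\big).$$
*For $X\succeq0$, the variable $\mathrm{tr}(WX)$ has mean $\mathrm{tr}(VX)$ and variance at most $2\delta^2\,\mathrm{tr}(VX)^2$.*

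*Proof.* Before conditioning, $\mathbb E\|E\|=O(\delta\sqrt n)$ [15, Section 4.4]. For small $c_0$, the conditioning event thus has probability at least $\frac12$. The map $E\mapsto W$ has Jacobian $(\det V)^{(n+1)/2}$. Hence $\rho$ has density at most $2(2\delta)^{-d}(\det V)^{-(n+1)/2}$.

On the support of $\rho$, we have $\lambda_i(W)/\lambda_i(V)\in[\frac12,\frac32]$. Bound each difference $\lambda_i(W)-\lambda_j(W)$ by $\lambda_i(W)$. The negative logarithm of (5) is then at most
$$-\frac d2\ln n+\sum_i(n-i+1)\ln\lambda_i(V)+O\big(n^2+n\ln(2+H)\big).$$
The first claim follows, because $n-i+1-\frac{n+1}2=\frac{n+1-2i}2$.

The conditioned law of $E$ is invariant under $E\mapsto-E$, which gives the mean. Put $B=V^{1/2}XV^{1/2}\succeq0$. Before conditioning,
$$\mathbb E\,\mathrm{tr}(EB)^2\le\tfrac23\delta^2\|B\|_F^2\le\delta^2(\mathrm{tr}B)^2 .$$
Conditioning at most doubles this. □

### 3.2 Regret Bound

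**Theorem 4.** *For every sequence and every $U\succ0$, with $\Delta=\Delta(U)$, Algorithm 3 satisfies*
$$L_A\le L_U+\tfrac14\Delta+O\big(n^2\ln(2n+L_U)+n\ln(2+\Delta)\big).\tag{6}$$
*For $T\ge16$, it also satisfies*
$$L_A\le L_U+\tfrac14\Delta+\frac d4\ln\Big(1+\frac T{n^3}\Big)+O\big(n^2+n\ln(\Delta+\ln T)\big).\tag{7}$$

*Proof.* For (6), apply Lemma 6 with $V=U/\lambda_1$, $H=\Delta$ and $\delta=c_0/n^2$. Then $\|E\|\le1/(2n)$. For every $W$ in the support of $\rho$, the matrix $F=W^{-1/2}VW^{-1/2}$ therefore satisfies $\|F-I\|\le1/n$. It is thus diagonally dominant, and the standard decomposition
$$F=\sum_{i<j}|F_{ij}|\,\boldsymbol g_{ij}\boldsymbol g_{ij}^\top+\sum_i\Big(F_{ii}-\sum_{j\ne i}|F_{ij}|\Big)\boldsymbol e_i\boldsymbol e_i^\top,\qquad\boldsymbol g_{ij}=\boldsymbol e_i+\mathrm{sign}(F_{ij})\boldsymbol e_j,$$
has nonnegative coefficients. So $\mathrm{tr}(UX_t)$ is a fixed nonnegative combination of the features of expert $W$. By Theorem 1, that expert loses at most $L_U+O(n^2\ln(2n+L_U))$. Now apply (2) and Lemma 6.

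For (7), we may assume $L_U\le T$, since $L_A\le T$. Then $\sum_t\mathrm{tr}(UX_t)^2\le4T$. Let $\tau$ be the first trial with $\lambda_1\mathrm{tr}X_\tau\ge1/T$. Predicting zero before $\tau$ costs at most $2/T$ per trial more than $U$ does. If there is no such trial, Lemma 3(a) suffices.

Otherwise, note that $\lambda_n\mathrm{tr}X_t\le2\sqrt T$ for all $t$. Lemma 3(b) therefore applies with
$$h=\big\lceil\ln(2T^{3/2}\lambda_1/\lambda_n)\big\rceil=O(\Delta+\ln T).$$
In the copy started at the resulting $\sigma$, the expert $V=(\mathrm{tr}X_\sigma)U$ makes the same predictions as $U$. It has $\Delta(V)=\Delta$ and $|\ln\lambda_i(V)|=O(h)$.

Apply Lemma 6 with $\delta=c_0(n+T/n^2)^{-1/2}$. The variances sum to at most $8\delta^2T=O(n^2)$, and
$$\ln\frac1{\delta\sqrt n}=\frac12\ln\Big(1+\frac T{n^3}\Big)+O(1).$$
Then (2) gives (7). □

### 3.3 Lower Bound for Rank-One Input

The two leading terms of (7) are necessary simultaneously.

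**Theorem 5.** *For every $n$ and $\epsilon\in(0,1)$ there is $C$ with the following property. Let $\lambda_1\ge\dots\ge\lambda_n>0$, let $\Delta=\sum_{i<j}\ln(\lambda_i/\lambda_j)$, and let $T\ge C(1+\Delta)$. For every learner, there are outcomes, instances $X_t=\boldsymbol z_t\boldsymbol z_t^\top$ with $\|\boldsymbol z_t\|^2\le1/\lambda_n$, and $U$ with all $\lambda_i(U)/\lambda_i\in[1-\epsilon,1+\epsilon]$, such that*
$$L_A-L_U\ge\frac{1-\epsilon}4\,(\Delta+d\ln T).$$

*Proof.* Let $q$ be large in terms of $n$ and $\epsilon$, and put $m=\lfloor q^4/(2n+3)^2\rfloor$. Then $G(m,1/q)\ge\frac{1-\epsilon}2\ln q$. We first choose a basis digit by digit, and then perturb the quadratic form for which it is orthonormal.

*Choosing the basis.* We construct $\boldsymbol a_1,\dots,\boldsymbol a_n$ in order. To construct $\boldsymbol a_j$, start from $\boldsymbol c=\boldsymbol 0\in\mathbb R^{j-1}$. Go through the scales $h=q^k\sqrt{\lambda_j}$, with integer $k\ge0$ and $qh\le\sqrt{\lambda_1}$, in decreasing order. At scale $h$, play one block for each $i<j$ with $qh\le\sqrt{\lambda_i}$. The block applies Lemma 5, with parameters $(m,1/q)$, to the instance given by
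$$\boldsymbol z=\frac1{\sqrt2}\Big(\boldsymbol a_i-\frac{\boldsymbol e_j+\sum_{l<j}c^l\boldsymbol a_l}{qh}\Big).$$
It then increases $c^i$ by $qh(\mu-\frac12)\in[0,h]$. Let $\boldsymbol\phi$ be the final value of $\boldsymbol c$, and set
$$\boldsymbol a_j=\frac{\boldsymbol e_j+\sum_{l<j}\phi^l\boldsymbol a_l}{\sqrt{\lambda_j}}.$$

Let $A$ have columns $\boldsymbol a_j$, and put $U_0=A^{-\top}A^{-1}$. At the start of a block, $0\le\phi^l-c^l\le2h$ for all $l$. The increments of $c^i$ made in later blocks sum to at most $2h/q$. Since $\lambda_j\le h^2$, the block's instance satisfies
$$\boldsymbol z^\top U_0\boldsymbol z=\frac12+\frac{\phi^i-c^i}{qh}+\frac{\|\boldsymbol\phi-\boldsymbol c\|^2+\lambda_j}{2q^2h^2}\in\Big[\mu,\ \mu+\frac{2n+2}{q^2}\Big].\tag{8}$$
The pair $(i,j)$ receives $\lfloor\ln(\lambda_i/\lambda_j)/(2\ln q)\rfloor$ blocks. For large $C$, all these blocks together use at most $T/2$ trials.

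*Perturbing the form.* Put $m'=\lfloor T/(2d)\rfloor$ and $\delta'=1/(2nq^2)$. Apply Lemma 5 with $(m',\delta')$ to each of the $d$ vectors $\boldsymbol a_i/\sqrt2$ and $(\boldsymbol a_i+\boldsymbol a_j)/2$, $i<j$. Call the resulting means $\mu_{ii}$ and $\mu_{ij}$, and pad the sequence with zeros. Define a symmetric $E$ and the comparator by
$$E_{ii}=2\mu_{ii}-1,\qquad E_{ij}=2\mu_{ij}-1-\tfrac12(E_{ii}+E_{jj}),\qquad U=A^{-\top}(I+E)A^{-1}.$$
Then $U$ predicts these $d$ means exactly, and $\|E\|\le2n\delta'=q^{-2}$.

*The regret.* For large $q$, the value in (8) is at most $1$. On each block of the first part, $U$ therefore predicts within $(2n+3)/q^2\le m^{-1/2}$ of $\mu$. By Lemma 5,
$$L_A-L_U\ge\frac{1-\epsilon}4\Delta-n^2\ln q+d\,G(m',\delta').$$
As $T\to\infty$, we have $G(m',\delta')=(\frac14-\delta'^2-o(1))\ln T$. Taking $q$ with $\delta'^2<\epsilon/8$, and then $C$ large, gives the stated regret.

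*The spectrum and the norms.* By construction, $A^{-1}=\mathrm{diag}(\sqrt{\lambda_i})(I-\Theta)$, where $\Theta$ is strictly upper triangular. Its column $j$ has the entries $\phi^l/\sqrt{\lambda_l}\in[0,2/q]$ from the construction of $\boldsymbol a_j$. Thus $\|\Theta\|\le2n/q$, and $\lambda_i(U)/\lambda_i$ lies between $(1-q^{-2})(1-2n/q)^2$ and $(1+q^{-2})(1+2n/q)^2$. Finally, every instance has $\boldsymbol z^\top U_0\boldsymbol z\le\frac23$ for large $q$. Hence $\|\boldsymbol z\|^2\le\frac23\|A\|^2\le1/\lambda_n$. □

Fix $n$, and let $T\to\infty$ with $\Delta=o(T)$. Consider the comparators whose eigenvalues are within a factor two of $\lambda_1,\dots,\lambda_n$. By Theorems 4 and 5, the minimax regret against them is $(\frac14+o(1))(\Delta+d\ln T)$.

## 4 Application: Online Metric Learning

In online metric learning [7, 8], the learner sees two points with difference $\boldsymbol z_t$ and predicts their target squared distance. A Mahalanobis matrix $U$ predicts $\boldsymbol z_t^\top U\boldsymbol z_t$. Theorem 4 applies with $X_t=\boldsymbol z_t\boldsymbol z_t^\top$ and needs no bound on the points.

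It also sharpens the bounded problem. Suppose $n\ge2$, $\|\boldsymbol z_t\|\le R$ and $0\preceq U\preceq BI$, and put $\beta=BR^2\ge2$. We may assume $L_U\le T$. Replacing $U$ by $U+I/(R^2T)$ then adds at most $3$ to its loss, and makes its condition number at most $1+\beta T$. Since $\Delta=\sum_{i<n}i(n-i)\ln(\lambda_i/\lambda_{i+1})$, the new matrix has $\Delta\le\lfloor n^2/4\rfloor\ln(1+\beta T)$.

Conversely, apply Theorem 5 with $\lfloor n/2\rfloor$ eigenvalues equal to $B/2$ and the others equal to $1/R^2$. Together with (7), this shows that for fixed $n$, when $\ln T=o(\ln\beta)$ and $\ln\beta=o(T)$, the minimax regret is
$$\Big(\frac14+o(1)\Big)\Big\lfloor\frac{n^2}4\Big\rfloor\ln\beta .$$
Treating $U$ as a vector in $\mathbb R^d$ with a Gaussian prior, as in [16], gives the coefficient $n(n+1)/4$ for $\ln\beta$. The optimal coefficient is smaller by a factor greater than four.

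## 5 Conclusion

With nonnegative instances and weights, the optimal regret is of order $N\ln(2N+L_{\boldsymbol u})$, whatever the scales of the data. Its worst case over $T$ trials has leading constant $(3N-2)/4$. For positive definite comparators, the eigenvalue ratios add $\frac14\Delta(U)$ to first order. We have not resolved whether these bounds can be attained in polynomial time, or whether the leading constants can be kept when the range of the outcomes is unknown.
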